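# HOW LITTLE DOES POLICY RECOVERY REQUIRE? A SHORT PROOF FOR NEGATIVE DEMONSTRATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When failures are logged with probability exponentially tilted toward low return, enough of them determine a good policy. How much machinery does this guarantee need? Its existing proof combines likelihood curvature with Hoeffding's inequality, a union bound over coordinates, and the geometry of the occupancy polytope. We give a proof that keeps only the curvature step. A Gaussian average of the likelihood ratio has mean one, and Jensen's inequality shows that it is large whenever the estimate is far from the truth. Markov's inequality then bounds the error. Reflecting the true reward through the estimate converts this bound into exact policy recovery. Under the original assumptions, the resulting radius is dimension-free and at most $1/(2\sqrt{k})$ times the original radius, where $k$ is the identifiable dimension. The same likelihood ratio also gives the classical null-space characterization of reward ambiguity.

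## 1 INTRODUCTION

Records of failure can carry information about reward. Anonymous (2026) make this precise for a channel that preferentially retains low-return trajectories. They characterize the invisible reward directions, test whether those directions affect control, and prove that maximum likelihood recovers an optimal covered policy from finitely many failures. These are their Theorems 2, 3, and 4, which we call S2, S3, and S4. We take S4 as the main theorem, since it is the end-to-end guarantee and the only one of the three that needs a probabilistic argument.

Yet its proof leaves part of the model unused. It treats the score as an arbitrary average of bounded vectors, and therefore needs a tail inequality for such averages. The model already supplies an exponential moment: every likelihood ratio against the truth has mean one.

This leads to our question: *does that normalization, together with curvature, prove the full recovery theorem?* It does. Our contributions are:

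- We bound the estimation error using one Taylor expansion, one Gaussian change of variables, and the inequalities of Jensen and Markov. The bound implies that of S4, including its constant.
- We recover optimal policies, including randomized ones, by a two-line reflection argument that needs no description of the set of occupancies.
- For completeness, we also prove S2 and S3 in a few lines each. S2 is a classical fact about exponential families, and we claim no improvement over the best known arguments for these two results.

Section 2 credits the ideas we use, Section 3 fixes the model, and Section 4 states the results and compares the proofs. Appendix A contains all proofs, with the main one in A.3.

## 2 RELATED WORK

**Identification in exponential families.** Two natural parameters give the same law exactly when their difference has an almost surely constant inner product with the sufficient statistic (Barndorff-Nielsen, 1978; Geyer, 2009, Theorem 1). S2 applies this fact to trajectory features.

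**Curvature and score concentration.** The usual analysis bounds parameter error by the norm of the score and then applies a tail inequality. Anonymous (2026) use Hoeffding (1963) in each coordinate. The shortest variant we know substitutes the Hilbert-space inequality of Pinelis (1994), which also removes the dimension. For entropy-regularized inverse reinforcement learning, Schlaginhaufen & Kamgarpour (2026) combine a vector Bernstein inequality with pseudo-self-concordance. They need only local curvature once the sample is large enough. Dimension-free rates are thus already known. Our argument differs in that it never bounds the score.

**Likelihood mixtures and Gaussian perturbations.** Averaging likelihood ratios is classical (Robbins, 1970; see Kirschner et al., 2025). Kakade & Ng (2004) lower-bound a Gaussian mixture by recentering the Gaussian at a comparator, and our inequality (9) is of their type. Catoni & Giulini (2017) use Gaussian perturbations to obtain dimension-free PAC-Bayesian bounds. The closest argument is that of Lee et al. (2024), who control the likelihood ratio at a constrained maximizer using a uniform mixture, at a cost that grows with dimension and sample size. We borrow these devices. Our choice is to center the mixture at the true parameter and match its variance to the curvature, so that recentering costs half of the guaranteed likelihood gain.

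**Stability of optimal policies.** If two objectives share a maximizer, every maximizer of their average maximizes both. Our reflection step applies this folklore observation.

## 3 PROBLEM FORMULATION AND THE RATIO IDENTITY

**Decision model.** We use the setting of Anonymous (2026). A finite MDP has discount $\gamma\in(0,1)$, features $\phi(s,a)\in\mathbb R^d$, and reward $\theta^\top\phi$ with $\theta\in\Theta\subseteq\mathbb R^d$. A policy $\pi$ has return $(1-\gamma)^{-1}\theta^\top\mu_\pi$, where
$$\mu_\pi=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\phi(s_t,a_t).$$
A policy is *covered* if it visits only state–action pairs in the support of the logging process. Let $\Pi_{\mathcal D}\ne\varnothing$ be the covered policies and $\Pi_{\mathcal D}^{\det}$ the finite subset of deterministic stationary ones. Optimality always means optimality in $\Pi_{\mathcal D}$. Two parameters are *policy equivalent* if they have the same optimal policies. All norms are Euclidean.

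**Observation model.** Let $q_0>0$ be a probability mass function on a finite or countable set $\mathcal T_-$ of trajectories. The discounted feature sum $\Phi(\tau)=\sum_t\gamma^t\phi(s_t,a_t)$ is bounded because the MDP is finite. Let $B$ be any bound on its norm over $\mathcal T_-$. For $\beta>0$, failures follow
$$q_\theta(\tau)=\frac{q_0(\tau)\,e^{-\beta\theta^\top\Phi(\tau)}}{Z(\theta)},\tag{1}$$
where $Z(\theta)$ normalizes. This law is defined and positive for every $\theta\in\mathbb R^d$. We write $\mathbb E_\theta$ and $\operatorname{Var}_\theta$ for its moments.

Let $U$ be the span of the differences $\Phi(\tau)-\Phi(\tau')$ over $\mathcal T_-$, and let $\mathcal N=U^\perp$. Thus $u\in\mathcal N$ exactly when $u^\top\Phi$ is constant on $\mathcal T_-$.

**The ratio identity.** Dividing two instances of (1) gives
$$\frac{q_{\theta+u}(\tau)}{q_\theta(\tau)}=\frac{e^{-\beta u^\top\Phi(\tau)}}{m_\theta(u)},\qquad m_\theta(u):=\mathbb E_\theta\, e^{-\beta u^\top\Phi}.\tag{2}$$
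Identification uses this identity at a fixed $u$. Recovery uses it at a Gaussian $u$.

## 4 IDENTIFICATION AND RECOVERY FROM LIKELIHOOD RATIOS

We begin with the population statements. A quantity is *identified* if it agrees for any two parameters in $\Theta$ that give the same law.

**Theorem 1 (Exact identification; S2).** *We have $q_\theta=q_{\theta'}$ if and only if $\theta-\theta'\in\mathcal N$. Hence:*

1. *The reward ambiguity consists precisely of the directions in $\mathcal N$.*
2. *A parameter $\theta\in\Theta$ is point identified if and only if $(\theta+\mathcal N)\cap\Theta=\{\theta\}$. If $\Theta=\bar\theta+V$ for a subspace $V$, this holds everywhere if and only if $V\cap\mathcal N=\{0\}$.*
3. *The set of optimal policies is identified if and only if any two parameters in $\Theta$ that differ by an element of $\mathcal N$ are policy equivalent.*

The next statement decides whether one policy remains optimal under every invisible change of reward.

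**Theorem 2 (Common-policy test; S3).** *A policy $\pi^\dagger\in\Pi_{\mathcal D}^{\det}$ is optimal throughout $\bar\theta+\mathcal N$ if and only if every $\pi\in\Pi_{\mathcal D}^{\det}$ satisfies*
$$\operatorname{Proj}_{\mathcal N}(\mu_{\pi^\dagger}-\mu_\pi)=0\quad\text{and}\quad\bar\theta^\top(\mu_{\pi^\dagger}-\mu_\pi)\ge0.$$
*If, in addition, the inequality is strict for all $\pi\neq\pi^\dagger$, no other deterministic policy is commonly optimal.*

### 4.1 Finite-sample policy recovery

The assumptions are those of S4. Let $k=\dim U\ge1$, and suppose $\Theta_U=\operatorname{Proj}_U\Theta$ is compact and convex. Let $\tau_1,\dots,\tau_n$ be independent draws from $q_{\theta_*}$, where $\theta_*\in\Theta\cap U$. Suppose that for some $\lambda>0$,
$$\operatorname{Var}_\theta(v^\top\Phi)\ge\lambda\|v\|^2\qquad\text{for all }\theta\in\Theta_U,\ v\in U.\tag{3}$$
The estimator $\widehat\theta$ maximizes $\prod_iq_\theta(\tau_i)$ over $\Theta_U$.

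Fix a deterministic optimum $\pi_*$ for $\theta_*$. Let $L$ be the largest distance $\|\mu_\pi-\mu_{\pi'}\|$ between policies in $\Pi_{\mathcal D}^{\det}$. Let $\Delta_*$ be the smallest positive value of $\theta_*^\top(\mu_{\pi_*}-\mu_\pi)$ over $\Pi_{\mathcal D}^{\det}$. As in S4, the policy statement concerns the case where such a value exists, so that $\Delta_*,L>0$.

**Theorem 3 (Policy recovery; S4 with a smaller radius).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\widehat\theta-\theta_*\|\le r_n:=\frac{2}{\beta\lambda}\sqrt{\frac{B^2+\lambda\log(1/\delta)}{n}}.\tag{4}$$
*On this event, if $r_n<\Delta_*/(2L)$, every covered policy optimal for $\widehat\theta$, deterministic or randomized, is optimal for $\theta_*$. It therefore suffices that*
$$n>\frac{16L^2\big(B^2+\lambda\log(1/\delta)\big)}{\beta^2\lambda^2\Delta_*^2}.\tag{5}$$

S4 makes the same assertions with the radius
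$$R_n=\frac{4\sqrt2B}{\beta\lambda}\sqrt{\frac{k\log(2k/\delta)}{n}}.$$
Applying (3) to a unit vector gives $\lambda\le B^2$. Since $1\le2\log2$, it follows that
$$B^2+\lambda\log(1/\delta)\le2B^2\log(2/\delta),\qquad\text{and so}\qquad r_n\le\frac{R_n}{2\sqrt k}.$$
Theorem 3 thus implies the error bound of S4, its recovery criterion, and its sufficient sample size $O\big(B^2L^2k\log(2k/\delta)/(\beta^2\lambda^2\Delta_*^2)\big)$.

### 4.2 Discussion: what has been simplified

Table 1 lists the ingredients of each route. All three also use the existence of a deterministic optimum in a finite discounted MDP.

Table 1: Ingredients of three proofs of S4.

| Task | Anonymous (2026) | Vector-concentration variant | This paper |
|---|---|---|---|
| Use curvature | Taylor expansion | Same | Same |
| Reduce error to the score | Cauchy–Schwarz | Same | Not needed |
| Control randomness | Hoeffding's lemma, Chernoff bound, basis, union bound | Hilbert-space martingale inequality | Gaussian shift, Jensen, Markov |
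| Handle randomized policies | Flow polytope, separation, convex decomposition | Same | One reflection |

If a vector tail inequality is quoted without proof, the usual estimation argument is also short, but the quoted inequality then does all the probabilistic work. Here that work is the calculation (7)–(9), written out in full. The calculation also improves the confidence term. Both Hoeffding-type routes give $B^2\log(1/\delta)$, where (4) has $\lambda\log(1/\delta)$.

Our proof depends on correct specification, which S4 assumes. Score concentration remains the more flexible method when the selection model is misspecified.

## 5 CONCLUSION

Policy recovery from exponentially selected failures follows from three observations. A distant estimate has a large likelihood ratio. A large ratio at the estimate forces a large Gaussian average, which is unlikely because that average has mean one. Finally, a nearby estimate is the midpoint of two rewards with a common optimal policy, one of which is the true reward.

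**Reproducibility statement.** The results are mathematical and involve no experiments. Sections 3 and 4.1 list every assumption, and the proofs use no result of Anonymous (2026).

## A PROOFS

The control arguments need one textbook fact: a discounted MDP with finite state and action sets has a deterministic stationary policy that is optimal among all policies (Puterman, 1994, Theorem 6.2.10). Apply it to the MDP restricted to the state–action pairs that some covered policy visits with positive probability. Every possible initial state, and every possible successor of such a pair, is visited by a covered policy and so retains an action. The policies that stay in this restricted MDP are exactly the covered ones. Hence every $\theta\in\mathbb R^d$ has an optimum in $\Pi_{\mathcal D}^{\det}$.

### A.1 Proof of Theorem 1

A random variable equals its mean everywhere exactly when it is constant. By (2),
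$$q_{\theta+u}=q_\theta\iff e^{-\beta u^\top\Phi}\equiv\mathbb E_\theta\, e^{-\beta u^\top\Phi}\iff u^\top\Phi\text{ is constant}\iff u\in\mathcal N.$$
The parameters indistinguishable from $\theta\in\Theta$ therefore form the set $(\theta+\mathcal N)\cap\Theta$, which is $\theta+(V\cap\mathcal N)$ when $\Theta=\bar\theta+V$. The three claims follow from the definition of identification. □

### A.2 Proof of Theorem 2

Every reward has a deterministic optimum, so deterministic competitors suffice. The affine function $u\mapsto(\bar\theta+u)^\top(\mu_{\pi^\dagger}-\mu_\pi)$ is nonnegative on the subspace $\mathcal N$ exactly when it is constant there and nonnegative at $0$. These are the two stated conditions. If the constant is positive, $\pi$ is suboptimal throughout $\bar\theta+\mathcal N$. □

### A.3 Proof of Theorem 3

We show that a large error forces a mean-one random variable to be large, and then pass from rewards to policies by reflection. Put
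$$h=\widehat\theta-\theta_*,\qquad a=n\beta^2\lambda,\qquad\Lambda(\theta)=\prod_{i=1}^n\frac{q_\theta(\tau_i)}{q_{\theta_*}(\tau_i)}.$$

**Curvature.** Let $g(t)=\log\Lambda(\theta_*+th)$ for $t\in[0,1]$. The segment lies in $\Theta_U$, and $g$ is maximized at $1$, so $g'(1)\ge0$. Bounded features permit differentiation under the sum defining $Z$. By (3),
$$g''(t)=-n\beta^2\operatorname{Var}_{\theta_*+th}(h^\top\Phi)\le-a\|h\|^2.$$
Taylor's theorem at $1$ gives $0=g(0)\le g(1)-g'(1)-a\|h\|^2/2$. Therefore
$$\log\Lambda(\widehat\theta)\ge\frac a2\|h\|^2.\tag{6}$$

**Averaging.** Let $\xi$ be a centered Gaussian vector with covariance $(2/a)I_d$, independent of the sample, and define
$$W=\mathbb E_\xi\,\Lambda(\theta_*+\xi).$$
For each fixed $\theta\in\mathbb R^d$, the ratio $\Lambda(\theta)$ has mean one over the sample. Hence $\mathbb EW=1$ by Tonelli's theorem.

Now fix the sample, so that $h$ is a constant. Substituting $\xi+h$ for $\xi$ in the Gaussian integral and applying (2) at $\widehat\theta$ gives
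$$W=\mathbb E_\xi\Big[\Lambda(\widehat\theta+\xi)\,e^{-a h^\top\xi/2-a\|h\|^2/4}\Big]
=\Lambda(\widehat\theta)\,e^{-a\|h\|^2/4}\;\mathbb E_\xi\frac{e^{-b^\top\xi}}{m_{\widehat\theta}(\xi)^n},\tag{7}$$
where $b=ah/2+\beta\sum_i\Phi(\tau_i)$ does not depend on $\xi$. The Gaussian moment generating function gives
$$\mathbb E_\xi\,m_{\widehat\theta}(\xi)=\mathbb E_{\widehat\theta}\,e^{\beta^2\|\Phi\|^2/a}\le e^{B^2/(n\lambda)}.\tag{8}$$
We apply Jensen's inequality $\log\mathbb E X\ge\mathbb E\log X$ twice. The term $b^\top\xi$ has mean zero, and the logarithms are integrable because $|\log m_{\widehat\theta}(\xi)|\le\beta B\|\xi\|$. Thus
$$\begin{aligned}
\log W&\ge\log\Lambda(\widehat\theta)-\frac a4\|h\|^2-n\,\mathbb E_\xi\log m_{\widehat\theta}(\xi)\\
&\ge\log\Lambda(\widehat\theta)-\frac a4\|h\|^2-n\log\mathbb E_\xi\,m_{\widehat\theta}(\xi)\\
&\ge\frac a4\|h\|^2-\frac{B^2}{\lambda},
\end{aligned}\tag{9}$$
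where the last line uses (6) and (8).

By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$. On that event, (9) gives $a\|h\|^2/4\le B^2/\lambda+\log(1/\delta)$, which is (4).

**Reflection.** Suppose $2L\|h\|<\Delta_*$. Let $\pi'\in\Pi_{\mathcal D}^{\det}$ be optimal for the reflected reward $\theta'=2\widehat\theta-\theta_*=\theta_*+2h$. Then
$$\theta_*^\top(\mu_{\pi_*}-\mu_{\pi'})\le(\theta_*-\theta')^\top(\mu_{\pi_*}-\mu_{\pi'})\le2L\|h\|<\Delta_*,$$
so $\pi'$ is optimal for $\theta_*$ by the definition of $\Delta_*$. If $\widehat\pi$ is any covered policy optimal for $\widehat\theta$, then
$$\theta_*^\top(\mu_{\widehat\pi}-\mu_{\pi'})=2\,\widehat\theta^\top(\mu_{\widehat\pi}-\mu_{\pi'})+\theta'^\top(\mu_{\pi'}-\mu_{\widehat\pi})\ge0,$$
because each term on the right is nonnegative by optimality. Hence $\widehat\pi$ is also optimal for $\theta_*$. Finally, (5) is the inequality $r_n<\Delta_*/(2L)$ solved for $n$. □
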